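# Efficient Networks with Localized Payoffs at Every Link Density: A Degree-Weighted Triangle Density Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network formation game with localized payoffs, a node earns a bridging benefit proportional to its degree times the fraction of unlinked pairs among its neighbours. We determine, to leading order, the largest total benefit available at every link density. Let $d_i$ be the degree of node $i$ and $\sigma_i$ the number of triangles containing it. We prove that every graph with $n$ nodes and $pn^2/2$ links, $1/2\le p<1$, satisfies
$$\frac1{n^2}\sum_{i:\,d_i>0}\frac{2\sigma_i}{d_i}\ \ge\ 2p-1+\frac{b(a-b)^2}{1-a},$$
where $a,\dots,a,b$, with $a>b\ge0$, are the relative part sizes of the complete multipartite graph of density $p$ whose parts are all equal except for one smaller part. The bound is asymptotically sharp, and this graph is the only extremal network up to $o(n^2)$ links. The same inequality bounds the total of Burt's effective size. It is a degree-weighted counterpart of Razborov's triangle density theorem, and the weighting cannot be strengthened. If $d_i$ is replaced by $d_i^s$ for any $s>1$, the same graphs fail to be optimal at densities slightly below $2/3$.

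## I. Introduction

A person whose contacts do not know one another can profit by brokering between them [2]. Such opportunities are limited. Once more than half of all pairs are linked, triangles must appear, and each triangle removes an opportunity from its three members. How much brokerage can a population with a given number of links sustain, and which network achieves it?

Vallam, Subramanian, Narayanam, Narahari and Narasimha [1] introduced a game in which bridging benefits are computed from the immediate neighbourhood of a node. They analysed efficiency by bounding the total number of triangles. The efficient networks that they find or conjecture are the null network, the balanced complete bipartite network and the complete network. These account for the densities $0$, $1/2$ and $1$. A planner with a link budget, or with costs that are not linear in the number of links, needs the optimum at the other densities too.

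The total number of triangles does not settle this question. A triangle costs each of its members an amount roughly inversely proportional to that member's degree. A network can therefore gain by placing its triangles on nodes of high degree. In this paper we solve the resulting extremal problem asymptotically at all densities.

### A. Relevant Work

Pairwise stability and its tension with efficiency go back to Jackson and Wolinsky [4]. Buskens and van de Rijt [5] and Kleinberg, Suri, Tardos and Wexler [6] study games in which all players seek structural holes. After scaling, the bridging benefit of [1] differs by at most one from Burt's *effective size*, which equals $d_i-2\sigma_i/d_i$ in an undirected graph [3].

The unweighted triangle problem has a long history. Goodman [7] gave a bound that is sharp at the densities $1-1/k$. Lovász and Simonovits [8] conjectured the answer in general. Razborov [9] proved it asymptotically, and Reiher [10] extended it to all cliques. Pikhurko and Razborov [11] described the asymptotically extremal graphs, which form a large family. Exact results are due to Liu, Pikhurko and Staden [12] and to Hou, Hu and Wang [13].

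The closest result to ours is by Liu, Mubayi and Reiher [14]. They deduce from Razborov's theorem that the same multipartite graphs asymptotically maximize the number of induced two-edge paths. This is brokerage without normalization by degree, and their deduction uses a linear identity among three-vertex subgraph counts. Our objective is not a linear combination of such counts. Extremal work on the clustering coefficient of Watts and Strogatz [15] has mainly concerned its maximum; see [16].

Our proof uses Razborov's theorem as a black box, together with a local form of Goodman's count. Passing to weighted graphs is a standard device in this area; see [10].

### B. Our Contributions

- *Section III: Efficient Networks at a Given Density.* We prove the inequality in the abstract for all $1/2\le p<1$ and determine its equality case. This gives the optimal welfare and the optimal topology up to $o(n^2)$. In contrast with the unweighted problem, the optimal limit topology is unique.
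- *Section IV: The Normalization by Degree Is Critical.* We show that the corresponding statement fails near $p=2/3$ for every weight $d^{-s}$ with $s>1$. This includes the mean clustering coefficient.
- *Section V: Pairwise Stability of the Efficient Networks.* For large $n$ and densities other than $1-1/k$, we determine when the optimal multipartite network is pairwise stable, apart from boundary values of the parameters.

## II. The Model with a Prescribed Number of Links

Let $G$ have $n$ nodes and $m$ links. Put $C_i=\sigma_i/\binom{d_i}{2}$ if $d_i\ge2$, and $C_i=d_i$ otherwise. For a benefit $\delta\in(0,1)$ and a cost $c\in(0,1)$, the payoff of [1] is
$$u_i(G)=d_i(\delta-c)+\delta^2d_i(1-C_i).$$
The welfare is $u(G)=\sum_iu_i(G)$. We call $G$ *$m$-efficient* if it maximizes welfare among networks with $n$ nodes and $m$ links.

We work with graphons, that is, symmetric measurable functions $W:[0,1]^2\to[0,1]$; see [17]. Subscripts denote evaluation, and $\overline W=1-W$. Define
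$$d_x=\int W_{xy}\,dy,\qquad t_x=\iint W_{xy}W_{xz}W_{yz}\,dy\,dz,\qquad p=\int d,\qquad \Phi(W)=\int\frac td,$$
with $0/0=0$. The graphon $W_G$ of $G$ has density $p=2m/n^2$ and satisfies $n^2\Phi(W_G)=\sum_i2\sigma_i/d_i$. Since $d_iC_i=2\sigma_i/d_i+C_i$,
$$u(G)=2m(\delta-c+\delta^2)-\delta^2n^2\Phi(W_G)-\delta^2\sum_iC_i. \tag{1}$$
The last sum lies in $[0,n]$, so the problem is to minimize $\Phi$ at a given density. For $p\le1/2$ the minimum is $0$, attained by bipartite graphons.

**Definition 1.** For $1/2\le p<1$, let $k\ge2$ be the integer with $1-\frac1k\le p<1-\frac1{k+1}$. Let $a>b\ge0$ be determined by
$$ka+b=1,\qquad 1-ka^2-b^2=p.$$
We write $W_p$ for a complete multipartite graphon with $k$ parts of measure $a$ and one part of measure $b$. Put
$$\varphi(p)=2p-1+\frac{b(a-b)^2}{1-a}.$$

## III. Analytical Characterization of Efficient Networks at a Given Density

**Theorem 1.** *Let $1/2\le p<1$. Every graphon $W$ of density $p$ satisfies $\Phi(W)\ge\varphi(p)$. Equality holds if and only if $W$ is almost everywhere of the form $W_p$.*

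We split the weight $1/d$ into two parts, $w$ and $v$. The part $w$ varies by a factor of about two, and Goodman's count handles it. The part $v$ is handled by applying Razborov's theorem to two reweighted copies of $W$. One copy gives less mass to vertices of high degree, and the other gives more mass to certain vertices of low degree. Every step is exact on $W_p$.

Fix $W$ and $p$. The two degrees in $W_p$ are
$$A=1-a,\qquad B=1-b=ka.$$
Put $g=a-b=B-A$. Then $p=A+bg=2ka-k(k+1)a^2$. Define
$$P(d)=p-2d(1-d),\qquad L(d)=(k-1)a(2d-B),\qquad F(d)=P(d)/d.$$
The function $L$ is the one in Razborov's variational identity; see [11, (22)]. Direct substitution gives
$$P(d)-L(d)=2(d-A)(d-B),\qquad \varphi(p)=(1-b)F(A)+bF(B). \tag{2}$$

### A. Triangles in a Graph

Put $\kappa(x,y;z)=W_{xy}\overline W_{xz}\overline W_{yz}$ and $\kappa_z=\iint\kappa(x,y;z)\,dx\,dy$. Since $W_{xy}\overline W_{yz}\ge W_{xy}-W_{yz}$,
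$$\kappa_z\ge\int\overline W_{xz}(d_x-d_z)_+\,dx. \tag{3}$$

**Lemma 1.** *For every bounded measurable $w$,*
$$\int wt=\int wP(d)+\int\Gamma,\qquad\text{where}\quad\Gamma_z=\iint\kappa(x,y;z)(w_x+w_y-w_z)\,dx\,dy.$$

*Proof.* Fix $x$ and sort the edges by how many of their ends are adjacent to $x$. This gives
$$p=t_x+2\Big(d_x(1-d_x)-\iint\kappa(x,y;z)\,dy\,dz\Big)+\kappa_x.$$
Multiply by $w_x$ and integrate. ∎

In $W_p$ we have $\kappa=0$, and hence $t=P(d)=L(d)$. Thus $\Phi(W_p)=\varphi(p)$.

We use two published bounds for a graphon of density $p$. Goodman's bound [7] is $\int t\ge p(2p-1)$. Razborov's theorem [9] says that, for $1/2\le p<1$, the triangle density is at least that of $W_p$:
$$\int t\ \ge\ L(p)=(k-1)\big(3ap-3ka^2+k(k+1)a^3\big). \tag{4}$$

**Lemma 2.** *Let $U$ be a symmetric $[0,1]$-valued kernel on a space of finite mass $N>0$. Put $E=\iint U$ and $T=\iiint U_{xy}U_{xz}U_{yz}$. For each integer $k\ge2$ there is $\alpha\ge N/(k+1)$ such that*
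$$T\ge(k-1)\big(3\alpha E-3k\alpha^2N+k(k+1)\alpha^3\big).$$

*Proof.* Scale to $N=1$. If $1-\frac1k\le E<1-\frac1{k+1}$, apply (4).

For smaller $E$, take $\alpha=1/k$. The right side is then affine in $E$ and equals $E(2E-1)$ at $E=1-1/k$. Its slope $3-3/k$ exceeds $4E-1$ in this range, so Goodman's bound suffices.

For larger $E$, take $\alpha=1/(k+1)$. Now the right side equals $E(2E-1)$ at $E=k/(k+1)$, and its slope $3(k-1)/(k+1)$ is less than $4E-1$. Goodman's bound again suffices. ∎

Write $\tau=t-L(d)$ and $T(f)=\iiint f_xf_yf_zW_{xy}W_{xz}W_{yz}$. Razborov's theorem says that $\int\tau\ge0$. The next lemma inserts a weight.

**Lemma 3.** *Let $\epsilon$ be bounded and measurable. Put $Z=\int\epsilon\,(B-d)$ and $g'=g+\int\epsilon$.*

*(i) If $0\le\epsilon\le\frac13$, then*
$$\int(1-3\epsilon)\tau\ge-\frac{9(k-1)}{2k}\frac{Z^2}{g}-\frac{27}8T(\epsilon).$$

*(ii) If $\epsilon\le0$, $Z\le0$ and $g'>0$, then*
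$$\int(1-3\epsilon)\tau\ge-\frac{3(k-1)}{k}\frac{Z^2}{g'}.$$

*Proof.* Use the measure $(1-\epsilon_x)\,dx$ and the kernel
$$U_{xy}=W_{xy}\frac{1-\epsilon_x-\epsilon_y}{(1-\epsilon_x)(1-\epsilon_y)}.$$
In both cases $0\le U\le W$. We have $N=1-\int\epsilon$ and $E=p-2\int\epsilon d$. With $e_1=\epsilon_x+\epsilon_y+\epsilon_z$, the triangle $xyz$ receives weight
$$\frac{(1-\epsilon_x-\epsilon_y)(1-\epsilon_x-\epsilon_z)(1-\epsilon_y-\epsilon_z)}{(1-\epsilon_x)(1-\epsilon_y)(1-\epsilon_z)}
=1-e_1+\frac{(2-e_1)\,\epsilon_x\epsilon_y\epsilon_z}{(1-\epsilon_x)(1-\epsilon_y)(1-\epsilon_z)}.$$
In case (i), the coefficient of $\epsilon_x\epsilon_y\epsilon_z$ increases in each variable, so it is at most $27/8$. In case (ii), the last term is nonpositive. Hence $T-\int(1-3\epsilon)t$ is at most $\frac{27}8T(\epsilon)$ in case (i), and at most $0$ in case (ii).

Apply Lemma 2 and write $\alpha=a+\beta$. Then $(k+1)\beta\ge-g'$, and expansion in $\beta$ gives
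$$T\ge\int(1-3\epsilon)L(d)+(k-1)\big[6Z\beta+3kg'\beta^2+k(k+1)\beta^3\big].$$
The bracket is at least $6Z\beta+2kg'\beta^2\ge-9Z^2/(2kg')$. This proves (i), since there $g'\ge g$. In case (ii), the bracket is nonnegative if $\beta\le0$. If $\beta>0$, it is at least $6Z\beta+3kg'\beta^2\ge-3Z^2/(kg')$. ∎

### B. Controlling the Degrees

Call a vertex *high* if $d>A$ and *low* otherwise. Put $j=(A-d)_+$.

**Lemma 4.** *With $\mu=p/A^2$,*
$$\Phi(W)-\varphi(p)\ge\mu\Big(\int_{\rm high}\frac{(d-A)^2}{d}+\int j^2-\frac{bg^2}{B}\Big).$$

*Proof.* We have $2A^2-A=A(1-2a)\ge gb$, so $\mu\le2$. Write $F(d)=\ell_0(d)+\mu(d-A)^2/d$, where $\ell_0$ is affine with slope $2-\mu\ge0$. By (2), $\varphi(p)=\ell_0(p)+\mu bg^2/B$.

Apply Lemma 1 with $w=\min(1/d,2)$. As $1\le w\le2$, we have $\Gamma\ge0$, and so $\Phi\ge\int wP(d)$. For $d\ge1/2$ the integrand is $F(d)$. For $d\le1/2$ it is $2P(d)=F(\frac12)+4(\frac12-d)^2$, and
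$$2P(d)-\ell_0(d)\ge2\mu(A-\tfrac12)^2+4(\tfrac12-d)^2\ge\mu j^2.$$
Integrating proves the lemma. ∎

If $b=0$, Lemma 4 already gives $\Phi\ge\varphi(p)$. Equality then forces $d=A$ almost everywhere, and Lemma 1 with $w=1/A$ forces $\kappa=0$.

**In the rest of this subsection and in Subsections C and D, assume that $b>0$ and $\Phi(W)\le\varphi(p)$.** Define
$$\gamma=\frac gB,\qquad r=\frac BA=\frac1{1-\gamma},\qquad \bar b=br,\qquad\lambda=\frac{(k-1)a}{2A}=\frac{k-1}{2k}\,r,\qquad J=A-\frac B2.$$
We shall repeatedly use
$$0<\gamma<\tfrac12,\qquad \tfrac r4\le\lambda<\tfrac12,\qquad 1-2\lambda=\frac bA\le\tfrac12,\qquad \frac bB=\frac1k-\gamma,\qquad \frac{\bar b}A\le\frac1k,\qquad J\ge b. \tag{5}$$
The fifth relation follows from $\bar b/A=(1-k\gamma)/(k(1-\gamma)^2)$, and the last from $J=(k-2)a/2+b$. In particular, $2\lambda J\ge\bar b/2$.

Put $\theta=(d-A)/(\gamma d)$ on high vertices and $\theta=0$ on low vertices. Let $h=\theta^2d/B$. On high vertices,
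$$\frac1d=\frac{1-\gamma\theta}{A},\qquad B-d=\gamma rd(1-\theta),\qquad\frac{(d-A)^2}d=\frac{g^2}Bh.$$
Define $\chi$ by $\int h=b\chi$. Lemma 4 gives
$$0\le\chi\le1,\qquad\int\theta^2\le\bar b\chi,\qquad\int j^2\le(1-\chi)\frac{bg^2}B. \tag{6}$$

### C. Splitting the Weight

Define two functions of the degree:
$$\xi=\begin{cases}0,&\theta\le\frac16,\\[2pt] \frac{6\theta-1}5,&\frac16\le\theta\le1,\\[2pt] \frac{\theta-\lambda}{1-\lambda},&\theta\ge1,\end{cases}
\qquad\qquad
q=\begin{cases}\dfrac{j-2\lambda J}{(1-2\lambda)J},&2\lambda J\le j\le J,\\[6pt]0,&\text{otherwise.}\end{cases}$$
Define the constants
$$\omega=\frac{1-\lambda}A,\qquad w_*=\frac\lambda B,\qquad M=\frac{1-2\lambda}{(1-\lambda)B},\qquad\Delta=\frac{\gamma\bar b}{10A^2}\le\frac{\gamma}{20A}.$$
Put $\eta=MJq/3$. The two weights are
$$v=\omega(1-\gamma\xi+3\eta),\qquad w=\min\Big\{\frac1d-v,\ 2w_*+\Delta\Big\},$$
where $1/0=\infty$.

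Let $\ell$ be the affine function that agrees with $F$ at $A$ and $B$. Then $\int\ell(d)=\varphi(p)$. Since $w+v\le1/d$, Lemma 1 gives
$$\Phi(W)-\varphi(p)\ \ge\ \int\psi+\int\Gamma+\int v\tau,\qquad\text{where}\quad\psi=wP(d)+vL(d)-\ell(d). \tag{7}$$
We estimate the three terms in turn.

Call a vertex *capped* if $w=2w_*+\Delta$. Put
$$H=2w_*-\frac\lambda A=\frac{2\lambda J}{AB}\ge\frac{\bar b}{2AB},\qquad \nu=\frac{jB}{2\lambda Jd},\qquad Y=\{\nu>\tfrac12\}.$$
On high vertices,
$$\frac1d-v=w_*+\frac\gamma A\big(\lambda-\theta+(1-\lambda)\xi\big)\le\frac\lambda A=2w_*-H, \tag{8}$$
so none of them is capped. On low vertices,
$$\frac1d-v=2w_*+(\nu-1)H-3\omega\eta. \tag{9}$$
Thus capped vertices have $\nu>1$.

Every vertex with $j\ge2\lambda J$ is capped. Indeed, there $3\omega\eta\le(j-2\lambda J)/(AB)$, so
$$\frac1d-v-2w_*\ge\frac jA\Big(\frac1d-\frac1B\Big)\ge\frac{j\gamma}{A^2}>\Delta.$$
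In particular, an uncapped low vertex has $q=\eta=0$ and $d>B/2$.

**Lemma 5.**

*(a) On high vertices, $\psi=2\omega\gamma^3r\,d^2\theta(1-\theta)(\theta-\xi)$. This is positive unless $d=B$, where it is zero.*

*(b) On uncapped low vertices, $\psi\ge\frac14\omega\gamma\bar b^2\nu^2$.*

*(c) On capped vertices, $\psi\ge\Delta bB\big(\frac12+\gamma+\frac q2(1-2\gamma)\big)$.*

*Proof.* The quadratic $L(d)-d\,\ell(d)$ vanishes at $A$ and $B$. Its value at $0$ shows that it equals $-2\lambda(d-A)(d-B)$. By (2), wherever $w+v=1/d$,
$$\psi=2\Big(w-\frac\lambda d\Big)(d-A)(d-B).$$
On high vertices, $w-\lambda/d=\omega\gamma(\xi-\theta)$, which gives (a).

On uncapped low vertices, $w-\lambda/d=\omega j/d$ and $j\ge\nu\bar bd/(2B)$. Hence
$$\psi\ge\frac{2\omega gj^2}d\ge\frac{\omega\gamma\bar b^2\nu^2d}{2B},$$
and (b) follows from $d>B/2$.

For (c), we have on low vertices
$$2w_*P(d)+\omega L(d)-\ell(d)=4w_*(J-j)(2\lambda J-j).$$
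Indeed, both sides are quadratics in $d$ with the same leading coefficient. Both vanish at $d=B/2$, and both equal $8\lambda^2J^2/B$ at $d=A$. The right side is negative only for $2\lambda J<j<J$. There it is cancelled exactly by $3\omega\eta L(d)$, because $L(d)=4\lambda A(J-j)$. Therefore $\psi\ge\Delta P(d)$ on capped vertices.

The convex function $P$ satisfies $P(B/2)=JB$, $P'(B/2)=-2b$ and $\min P=JB-b^2/2$. If $q>0$, then $d-B/2=(1-q)(1-2\lambda)J\le(1-q)J/2$. Using the tangent at $B/2$ when $q>0$, and the minimum when $q=0$, we get
$$P(d)\ge J\big(B-(1-q)b\big)\ge bB\big(1-(1-q)(\tfrac12-\gamma)\big).$$
This proves (c). ∎

**Lemma 6.** *For every $z$ we have $\Gamma_z\ge-\Delta\bar b^2\chi^2$. If $\nu_z\le1$, then $\Gamma_z\ge0$. If $z\notin Y$, then $\Gamma_z\ge\frac{\bar b}{4AB}\kappa_z$.*

*Proof.* Let $\zeta=\min(\theta^2,1)$. We claim that $w\ge w_*+\Delta(1-\zeta)$ everywhere.

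For $\theta\ge1$, (8) gives $w=w_*$. For high vertices with $\theta\le1$, use $\xi\ge1-\frac65(1-\theta)$ and $\lambda\ge\frac14$. The expression in parentheses in (8) is then at least $(1-\theta)/10\ge(1-\theta^2)/20$. For low vertices, $w\ge\lambda/A=w_*+\lambda\gamma/A$. This proves the claim.

It follows that
$$w_x+w_y\ge2w_*+\Delta(1-\zeta_x\zeta_y)\ge2w_*.$$
Since $w_z\le2w_*+\Delta$, we get $\Gamma_z\ge-\Delta(\int\zeta)^2$, and (6) gives the first assertion. By (8) and (9), $w_z\le2w_*$ when $\nu_z\le1$, and $w_z\le2w_*-H/2$ when $z\notin Y$. These give the other two assertions. ∎

### D. Estimating the Reweighting Errors

Put
$$S=5\int_{\xi>0}d^2\theta(1-\theta)(\theta-\xi),\qquad K=\tfrac12\omega\gamma^3b\bar b.$$
By Lemma 5(a), $\int_{\xi>0}\psi=0.4\,\omega\gamma^3rS$. The integrand of $S$, including the factor $5$, equals $d^2\theta(1-\theta)^2$ for $\theta\le1$. For $\theta>1$ it is $5\lambda/(1-\lambda)\ge1$ times this quantity.

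Let $\hat\xi=\min(\xi,1)$.

**Lemma 7.** *We have $\xi\le\frac95\theta^2$, $\ \xi^2\le\frac{32}{25}\theta^3$, $\ \xi\hat\xi\le\frac{10}9h$ and $\gamma\xi\le\frac12$.*

*Proof.* For $\theta\ge1$, the first three bounds follow from
$$\xi\le2\theta-1\le\theta^2\le h,\qquad (2\theta-1)^2\le\tfrac{32}{27}\theta^3.$$
On $[\frac16,1]$, the ratios $\xi/\theta^2$ and $\xi^2/\theta^3$ are largest at $\theta=\frac13$ and $\theta=\frac12$, which gives the first two bounds. For the third, put $y=(1-\theta)/\theta\in[0,5]$. Since $B/d=1+\gamma r(1-\theta)\le2-\theta$,
$$\frac{\xi^2}h\le\Big(1-\frac y5\Big)^2\frac{1+2y}{1+y}\le\frac{1+2y}{(1+2y/5)(1+y)}\le\frac{10}9.$$
The last step is equivalent to $(2y-1)^2\ge0$.

The fourth bound is clear for $\theta\le1$. For $\theta>1$ we have $\gamma\theta\le a$, so it suffices to show $\lambda(1-2\gamma)\le1-2a$. If $k=2$, the left side is $b/(2A)\le b=1-2a$. If $k\ge3$, it is at most $\frac{k-1}{2k}\le1-\frac2k\le1-2a$. ∎

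**Lemma 8.** *Let $\rho=\max(\chi,\frac12)$. Then*
$$\frac{\omega\gamma^3}{8\rho^2}\,T(\xi)\ \le\ 0.21\,\omega\gamma^3rS+0.23\,\frac{\bar b}{AB}\int_{Y^c}\kappa_z\,dz+\int_YK.$$

*Proof.* Define
$$e=\int\xi,\qquad e'=\int(\xi-h)_+,\qquad R_x=\int W_{xy}\xi_y\,dy,\qquad D_x=\int\overline W_{xz}(\hat\xi_x-\hat\xi_z)_+\,dz.$$
Then $T(\xi)\le\int\xi R^2$. Also $R\le e\le\frac95\bar b\chi$ and $e\le b\chi+e'$. Therefore
$$R\le e-(1-d)\hat\xi+D\le R_0+D,\qquad\text{where}\quad R_0=e'+\chi\big(b-(1-d)\hat\xi\big)_+.$$
Together with $R\le e$, this gives $R^2\le R_0^2+2eD$. Hence
$$T(\xi)\le2e(e')^2+2\chi^2\int\xi\big(b-(1-d)\hat\xi\big)_+^2+2e\int\xi D. \tag{10}$$

*Step 1: the first term.* The function $(\xi-h)_+$ vanishes unless $\frac16\le\theta\le1$. In that range, $(\theta-\frac15)^2\le\frac{20}{27}\theta^3$, and so
$$\xi-h=(1-\theta)\Big(\theta-\frac15+\frac{\gamma\theta^2d}A\Big)\le\Big(\frac78+\gamma\Big)\frac{d\,\theta^{3/2}(1-\theta)}A.$$
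By the arithmetic–geometric mean inequality, $(\frac78+\gamma)^2(1-\gamma)\le\frac4{27}(\frac{15}8)^3<1$. Cauchy–Schwarz and (6) now give $(e')^2\le rS\bar b\chi/A^2$. Since $\bar b/A\le\frac12$,
$$e(e')^2\le0.45\,\chi^2rS.$$

*Step 2: the second term.* For $\frac16\le\theta\le1$ we have $1-d\ge b$, $\xi\le\theta$ and $b\le d/2$. The integrand is therefore at most
$$\theta b^2(1-\xi)^2\le0.36\,d^2\theta(1-\theta)^2.$$
For $\theta>1$ it is
$$\xi(d-B)^2\le\frac{\gamma^2r^2}{1-\lambda}\,d^2\theta(1-\theta)^2,$$
which is at most $\gamma^2r^2/(5\lambda)\le r/5$ times the integrand of $S$. So the integral is at most $0.36\,rS$.

The first two terms of (10) thus total at most $1.62\,\chi^2rS$. After multiplication by $\omega\gamma^3/(8\rho^2)$, this is at most $0.21\,\omega\gamma^3rS$.

*Step 3: the third term.* After the same multiplication, this term is at most
$$\frac{9\,\omega\gamma^3\bar b\chi}{20\rho^2}\int I_z\,dz,\qquad\text{where}\quad I_z=\int\overline W_{xz}\,\xi_x(\hat\xi_x-\hat\xi_z)_+\,dx.$$
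For $z\in Y$, use $I_z\le\int\xi\hat\xi\le\frac{10}9b\chi$. The contribution of $z$ is then at most $K$.

For $z\notin Y$, note that $\theta$ has derivative $(1-\gamma\theta)^2/(\gamma A)$ as a function of $d>A$. Hence $\hat\xi$ is nondecreasing in $d$, with Lipschitz constant $\frac{6(1-\gamma/6)^2}{5\gamma A}$. By (3) and $\xi\le1/(2\gamma)$,
$$I_z\le\frac{3(1-\gamma/6)^2}{5\gamma^2A}\,\kappa_z.$$
Since $\chi/\rho^2\le2$, the contribution of $z$ is at most
$$0.54\,(1-\lambda)r\cdot\gamma(1-\gamma/6)^2\cdot\frac{\bar b}{AB}\,\kappa_z.$$
Finally, $(1-\lambda)r\le(1-r/4)r\le1$ and $\gamma(1-\gamma/6)^2\le\frac{121}{288}$, while $0.54\cdot\frac{121}{288}<0.23$. ∎

**Lemma 9.** *We have*
$$\int v\tau\ge-0.37\,\omega\gamma^3rS-0.23\,\frac{\bar b}{AB}\int_{Y^c}\kappa_z\,dz-\int_Y\Big[K+\Delta bB\,q(1-2\gamma)\Big(1-\frac{\chi^2}2\Big)\Big].$$

*Proof.* With $\rho$ as in Lemma 8, write
$$\int v\tau=\omega\rho\int\Big(1-\frac{\gamma\xi}\rho\Big)\tau+\omega(1-\rho)\int\Big(1+\frac{3\eta}{1-\rho}\Big)\tau. \tag{11}$$
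If $\rho=1$, then $\eta=0$ almost everywhere by (6), and the second term is omitted.

*Step 1: the first term.* Apply Lemma 3(i) with $\epsilon=\gamma\xi/(3\rho)$, which is at most $\frac13$ by Lemma 7. Cauchy–Schwarz, Lemma 7 and (6) give
$$Z^2=\frac{\gamma^4r^2}{9\rho^2}\Big(\int\xi d(1-\theta)\Big)^2\le\frac{\gamma^4r^2}{9\rho^2}\,S\int_{\xi>0}\frac{\xi^2}\theta\le\frac{\gamma^4r^2}{9\rho^2}\cdot\frac{32}{25}\,S\bar b\chi.$$
The resulting loss is
$$\omega\rho\,\frac{9(k-1)}{2k}\frac{Z^2}g\le0.64\,\frac{k-1}k\,\frac{\bar b}A\,\omega\gamma^3rS\le0.16\,\omega\gamma^3rS.$$
The other loss is $\frac{27}8\omega\rho\,T(\epsilon)=\frac{\omega\gamma^3}{8\rho^2}T(\xi)$, which Lemma 8 bounds.

*Step 2: the second term.* Put $\chi'=(1-\chi)/(1-\rho)$. Then $\chi'\le2-\chi^2$. Since $2(1-\lambda)B=B+br\ge1$, (5) gives
$$M\le\frac{2b}A\le\frac{2r}k(1-2\gamma)\le1-\gamma. \tag{12}$$
Where $q>0$, we have $j/J=1-(1-2\lambda)(1-q)\ge(1+q)/2\ge\sqrt q$. So by (6),
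$$J^2\int q\le(1-\chi)\,b\gamma g. \tag{13}$$

Take $\epsilon=-\eta/(1-\rho)$. By (12) and (13),
$$-\int\epsilon\le\frac{M\chi'b\gamma g}{3J}\le\frac23\gamma(1-\gamma)g\le\frac g6.$$
Thus $g'\ge\frac56g$. On the support of $\eta$ we have $0\le B-d\le B/2$. Hence $Z\le0$, and by (13),
$$Z^2\le\frac{B^2M^2J^2}{36(1-\rho)^2}\Big(\int q\Big)^2\le\frac{B^2M^2\chi'b\gamma g}{36(1-\rho)}\int q.$$
Apply Lemma 3(ii) and use $\omega MB=b/A^2$. The loss in the second term of (11) is at most
$$\frac{k-1}{10k}\,\omega\chi'B^2M^2b\gamma\int q=\frac{k-1}k\,\frac Mr\,\chi'\Delta bB\int q\le\frac{\chi'}2(1-2\gamma)\,\Delta bB\int q.$$
The last step uses (12) and $2(k-1)/k^2\le\frac12$. The support of $q$ lies in $Y$, so the lemma follows. ∎

### E. Finding the Efficient Graph

*Proof of Theorem 1.* Suppose that $b>0$ and $\Phi(W)\le\varphi(p)$. Insert Lemmas 5, 6 and 9 into (7). This gives
$$\Phi(W)-\varphi(p)\ \ge\ 0.03\,\omega\gamma^3rS+\int_{Y^c\cap\{\xi=0\}}\psi+0.02\,\frac{\bar b}{AB}\int_{Y^c}\kappa_z\,dz+\int_Y\Theta, \tag{14}$$
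where
$$\Theta=\psi+\Gamma-K-\Delta bB\,q(1-2\gamma)(1-\chi^2/2).$$
The first three terms are nonnegative. We show that $\Theta>0$ on $Y$. Note that
$$K=\tfrac12\gamma^2(1-\gamma)\,\omega\gamma\bar b^2\le\tfrac1{16}\omega\gamma\bar b^2.$$

*Case 1: $\frac12<\nu\le1$.* The vertex is uncapped, so $q=0$. Also $\Gamma\ge0$, and $\psi>\frac1{16}\omega\gamma\bar b^2\ge K$.

*Case 2: $\nu>1$ and the vertex is uncapped.* Again $q=0$. Since $\Delta\le\gamma/(20A)\le\omega\gamma/10$,
$$\Theta\ge\big(\tfrac14-\tfrac1{10}-\tfrac1{16}\big)\omega\gamma\bar b^2>0.$$

*Case 3: the vertex is capped.* By (5),
$$\frac{\bar b^2}{bB}=\frac{\bar b}A\le\frac12,\qquad\frac K{\Delta bB}=\frac{5(1-\lambda)\gamma^2}r\le5\gamma^2\big(\tfrac34-\gamma\big)\le\tfrac34\gamma.$$
Lemmas 5(c) and 6 therefore give
$$\begin{aligned}\frac{\Theta}{\Delta bB}&\ge\frac12+\gamma+\frac q2(1-2\gamma)-\frac{\chi^2}2-\frac34\gamma-q(1-2\gamma)\Big(1-\frac{\chi^2}2\Big)\\&=\frac\gamma4+\frac{1-\chi^2}2\big(1-q(1-2\gamma)\big)>0.\end{aligned}$$

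Hence $\Phi(W)=\varphi(p)$, and every term on the right of (14) vanishes. So $Y$ is null, and almost everywhere $d\in\{A,B\}$ and $\kappa=0$. Together with the case $b=0$, treated after Lemma 4, this proves the inequality. It also shows that these last two properties hold in every equality case, with $d=A$ when $b=0$.

It remains to identify $W$. Since $\kappa=0$, almost every pair $x,z$ with $\overline W_{xz}>0$ satisfies
$$W_{xy}\overline W_{zy}=W_{zy}\overline W_{xy}=0\quad\text{for almost every }y.$$
Thus $x$ and $z$ have the same $\{0,1\}$-valued neighbourhood. As $d<1$, it follows that $W$ is complete multipartite, and that the part containing $x$ has measure $1-d_x$. When $b>0$, the identity $p=A+bg$ shows that the vertices of degree $B$ have total measure $b$. Hence $W$ is of the form $W_p$. We saw in Subsection A that $W_p$ attains equality. ∎

**Corollary 1.** *Let $1/2\le p<1$.*

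*(i) Every graph with $n$ nodes and $pn^2/2$ links has total effective size at most $(p-\varphi(p))n^2$. Its welfare is at most $V(p)n^2$, where*
$$V(p)=p(\delta-c+\delta^2)-\delta^2\varphi(p).$$

*(ii) Let $n\to\infty$ and $2m/n^2\to p$. Then the $m$-efficient networks have welfare $(V(p)+o(1))n^2$. A sequence of networks with $n$ nodes and $m$ links has this welfare if and only if changing $o(n^2)$ links makes it complete multipartite with relative part sizes tending to $a,\dots,a,b$.*

*Proof.* Part (i) follows from Theorem 1 and (1).

For (ii), note that $t\le d^2$. The tail of the series $t/d=\sum_{i\ge0}t(1-d)^i$ after $l$ terms is therefore at most $d(1-d)^l\le1/l$. Each $\int td^i$ is a homomorphism density, so $\Phi$ is continuous in the cut distance. Rounding the parts of $W_p$ and adjusting $o(n^2)$ links gives a network with exactly $m$ links and the stated welfare. Continuity also gives the "if" direction.

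Conversely, the space of graphons is compact [17]. By Theorem 1, every subsequential limit of a sequence with the stated welfare is $W_p$. Since $W_p$ is a $\{0,1\}$-valued step function, convergence to it in cut distance implies the assertion about $o(n^2)$ changes. ∎

Table I summarizes the results.

| Density $p$ | Minimum of $\Phi$ | Optimal limit topologies |
|---|---|---|
| $p<\frac12$ | $0$ | All triangle-free graphons of density $p$ |
| $p=1-\frac1k$, $k\ge2$ | $2p-1$ | Complete $k$-partite with equal parts |
| $1-\frac1k<p<1-\frac1{k+1}$, $k\ge2$ | $2p-1+\frac{b(a-b)^2}{1-a}$ | Complete $(k+1)$-partite with parts $a,\dots,a,b$ |

*Table I: Efficient topologies at a prescribed link density.*

## IV. The Normalization by Degree Is Critical

Put $\Phi_s(W)=\int t/d^s$. Razborov's theorem says that $W_p$ minimizes $\Phi_0$, and Theorem 1 says that it minimizes $\Phi_1$. The functional $\Phi_2$ is the graphon form of the mean clustering coefficient.

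**Theorem 2.** *For every $s>1$ there is $p_s<2/3$ such that, for $p_s<p<2/3$, the graphon $W_p$ does not minimize $\Phi_s$ among graphons of density $p$.*

*Proof.* Let $p=\frac23-\varepsilon$. Then $k=2$ and $\varepsilon=\frac23g^2$. The degree in $W_p$ has mean $p$ and variance $b(1-b)g^2=\varepsilon/3+O(\varepsilon^{3/2})$. Expanding $P(d)d^{-s}$ about $d=p$ gives
$$\begin{aligned}\Phi_s(W_p)&=(2p-1)p^{1-s}+\Big(\frac32\Big)^s\Big(2-s+\frac{s(s+1)}4\Big)\frac\varepsilon3+O(\varepsilon^{3/2})\\&=\Big(\frac32\Big)^s\Big[\frac29-\varepsilon+\frac{s(s+1)}{12}\,\varepsilon\Big]+O(\varepsilon^{3/2}).\end{aligned}$$

Now take independent sets $X_0,X_1,X_2,X_3$ of measures $\frac13,\ x,\ x,\ \frac23-2x$. Join $X_0$ to the other three sets, and join $X_1$ to $X_2$. Choose $x$ so that the density $\frac49+2x^2$ equals $p$. This graphon has
$$\Phi_s=\frac23x^2\Big[\Big(\frac23\Big)^{-s}+2\Big(\frac13+x\Big)^{-s}\Big]=\Big(\frac32\Big)^s\Big[\frac29-\varepsilon+\frac s6\,\varepsilon\Big]+O(\varepsilon^2).$$
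For $s>1$ we have $s/6<s(s+1)/12$, which proves the theorem. ∎

The competitor is the join of an independent set and a triangle-free graph, as in the family of [11]. At $s=1$ the two expansions agree to first order. The payoff of [1] therefore uses the largest exponent for which $W_p$ is optimal at every density $1/2\le p<1$.

## V. Pairwise Stability of the Efficient Networks

A network is *pairwise stable* [4] if no node gains by deleting one of its links, and no absent link would benefit one end without hurting the other.

**Proposition 1.** *Let $b>0$. Let $G_n$ be complete multipartite with $k$ parts of size $an+O(1)$ and one of size $bn+O(1)$. If*
$$\frac{k(k-1)a^2}{(1-a)^2}-1<\frac{\delta-c}{\delta^2}<\frac1k,$$
*then $G_n$ is pairwise stable for all large $n$. If either inequality is strictly reversed, then $G_n$ is not pairwise stable for any sufficiently large $n$.*

*Proof.* Put $\alpha=(\delta-c)/\delta^2$. Suppose that a node $i$ of degree at least two adds a link to a node with which it has $l$ common neighbours. Its payoff changes by $\delta^2(\alpha+1+C_i-2l/d_i)$.

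In $G_n$, up to $o(1)$ and in units of $\delta^2$, an absent link is therefore worth $\alpha-(1-C_i)$ to $i$. An existing link to a part $X$ is worth $\alpha-(1-C_i)+2|X|/d_i$. The quantity $1-C_i$ tends to $1/k$ in the small part, and to $((k-1)a^2+b^2)/A^2\ge1/k$ in the large parts.

In the limit, the most valuable absent links lie inside the small part and are worth $\alpha-1/k$. Since $b/A\le1/k$, the least valuable existing links are those held by nodes of a large part towards the small part. They are worth
$$\alpha-\frac{(k-1)a^2+b^2}{A^2}+\frac{2b}A=\alpha+1-\frac{k(k-1)a^2}{A^2}.$$
Both assertions follow. ∎

When both inequalities hold, Corollary 1 shows that requiring pairwise stability costs only $o(n^2)$ in welfare among networks of density $p+o(1)$.

## VI. Conclusions and Future Work

We determined, to leading order, the maximum welfare in the game with localized payoffs at every link density. For $1/2\le p<1$ the optimal topology is asymptotically unique. It is complete multipartite, with all parts equal except for at most one smaller part. The same networks asymptotically maximize total effective size.

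Three questions remain open. First, our inequality holds for every finite graph, but we have not determined the exact $m$-efficient networks for given $n$ and $m$. Second, we expect $W_p$ to minimize $\Phi_s$ for $0<s<1$, but have not proved it. Third, Theorem 2 shows that minimizing the mean clustering coefficient requires other networks at some densities, and we do not know that minimum.

## References

[1] R. D. Vallam, C. A. Subramanian, R. Narayanam, Y. Narahari and S. Narasimha, "Topologies and price of stability of complex strategic networks with localized payoffs: Analytical and simulation studies," arXiv:1201.0067, 2012.

[2] R. S. Burt, *Structural Holes: The Social Structure of Competition*. Harvard University Press, 1992.

[3] S. P. Borgatti, "Structural holes: Unpacking Burt's redundancy measures," *Connections*, vol. 20, 1997.

[4] M. O. Jackson and A. Wolinsky, "A strategic model of social and economic networks," *J. Econom. Theory*, vol. 71, 1996.

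[5] V. Buskens and A. van de Rijt, "Dynamics of networks if everyone strives for structural holes," *Amer. J. Sociology*, vol. 114, 2008.

[6] J. Kleinberg, S. Suri, É. Tardos and T. Wexler, "Strategic network formation with structural holes," in *Proc. ACM Conference on Electronic Commerce*, 2008.

[7] A. W. Goodman, "On sets of acquaintances and strangers at any party," *Amer. Math. Monthly*, vol. 66, 1959.

[8] L. Lovász and M. Simonovits, "On the number of complete subgraphs of a graph II," in *Studies in Pure Mathematics*. Birkhäuser, 1983.

[9] A. A. Razborov, "On the minimal density of triangles in graphs," *Combin. Probab. Comput.*, vol. 17, 2008.

[10] C. Reiher, "The clique density theorem," *Ann. of Math.*, vol. 184, 2016.

[11] O. Pikhurko and A. Razborov, "Asymptotic structure of graphs with the minimum number of triangles," *Combin. Probab. Comput.*, vol. 26, 2017; arXiv:1204.2846.

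[12] H. Liu, O. Pikhurko and K. Staden, "The exact minimum number of triangles in graphs of given order and size," arXiv:1712.00633.

[13] J. Hou, C. Hu and H. Wang, "A proof of the Lovász–Simonovits conjecture," arXiv:2612.39264, 2026.

[14] X. Liu, D. Mubayi and C. Reiher, "The feasible region of induced graphs," arXiv:2106.16203.

[15] D. J. Watts and S. H. Strogatz, "Collective dynamics of 'small-world' networks," *Nature*, vol. 393, 1998.

[16] M. Gentner, I. Heinrich, S. Jäger and D. Rautenbach, "Large values of the clustering coefficient," arXiv:1611.06135.

[17] L. Lovász, *Large Networks and Graph Limits*. American Mathematical Society, 2012.
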